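\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\def\M{\mathcal{M}}
\def\R{\mathbb{R}}
\def\Net{\mathcal{N}}
\def\Lin{\mathcal{L}}
\def\Sm{\mathcal{S}}
\def\Diff{\mathrm{Diff}_0(\mathcal{M})}
\def\LpV{L^p(\mathcal{M},T\mathcal{M})}
\DeclareMathOperator{\ad}{ad}

\title{On the Lie Bracket as the Universal Non-Linearity\\ for Vector Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An operator that commutes with all diffeomorphisms of a $d$-dimensional manifold can serve as the non-linearity of an equivariant Neural Network, whatever the symmetry group. On $L^p$ vector fields, such operators are known to be scalar multiplications, which suggests that vector fields have no analogue of point-wise activations. We show that they have one, the Lie bracket. First, continuous equivariant operators on $W^{s,p}$ vector fields are automatically local for $s<1+d/p$, and need not be for $s>1+d/p$. Second, on $W^{1,p}$, every such operator with $k\leq d$ inputs is a linear combination of the inputs and their brackets, and the bound on $k$ is sharp. Third, take any family of linear layers that includes heat diffusion. Networks combining these layers with brackets approximate every continuous operator with the same symmetries as the layers, on a generic set of inputs. No diffeomorphism-equivariant non-linearity achieves this on all inputs.
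\end{abstract}

\section{Introduction}

Geometric Deep Learning builds an operator that respects a group $G$ of symmetries of a domain $\M$ by alternating two kinds of layers \cite{bronstein}. The linear layers are designed for $G$. The non-linear layers are the same for every $G$. For scalar signals this is possible because a point-wise non-linearity commutes with every diffeomorphism of $\M$.

Sergeant-Perthuis, Maier, Bruna and Oyallon \cite{source} proved the converse: a Lipschitz operator on $L^p(\M,\R)$ that commutes with diffeomorphisms is point-wise. They also proved that a continuous operator on $\LpV$ with this property is a scalar multiplication. They read this as the absence of a universal non-linearity for vector fields. They asked what the elementary non-linear building block should be for a given group, noting that this is unclear even for the Euclidean group.

We show that a universal building block exists as soon as a layer may take two inputs and one derivative. It is the Lie bracket $[X,Y]=(X\cdot\nabla)Y-(Y\cdot\nabla)X$. Its equivariance is classical. The questions are whether there are other candidates, and whether so rigid an operation is expressive enough.

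Our first contribution is to find the regularity at which equivariance stops forcing locality. On $W^{s,p}$ the threshold is $s=d/p$ for scalar fields and $s=1+d/p$ for vector fields. Both classifications of \cite{source} hold below these thresholds and fail above them.

Our second contribution is that the bracket is the only non-linear equivariant operation on $k\leq d$ vector fields of class $W^{1,p}$. Only continuity is assumed. Locality, smoothness and bilinearity are all conclusions.

Our third contribution is that the bracket turns any family of linear layers containing heat diffusion into a universal approximator, on generic inputs, of the operators with the same symmetries. For instance, Gaussian blurs and brackets suffice for the Euclidean group of $\R^d$, in every dimension $d\geq2$.

Sec.~\ref{setup} discusses earlier work and fixes notations. The theorems are stated in Sec.~\ref{statements}, reduced to lemmata in Sec.~\ref{sketch}, and deduced from them in Sec.~\ref{conclusions}. The lemmata are proved in the Appendix.

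\section{Problem Setup}\label{setup}

\subsection{Related work and motivation}

\paragraph{Operators on $L^p$}
The proofs in \cite{source} localize an operator by contracting open sets, and we borrow this idea. They also multiply fields by indicator functions, which is impossible once the fields have a derivative. We contract a ball together with its surroundings instead, and prove that the deformed fields converge.

\paragraph{Natural operators}
Differential geometers have long classified operators that commute with diffeomorphisms \cite{kms}. The Lie bracket is known to be the only \emph{bilinear} natural operation on vector fields \cite{strien,krupka}. Multilinear operators are studied without a locality assumption in \cite{cap}, and in large dimension in \cite{markl}. In the non-linear theory of \cite{kms}, locality and smooth dependence on the input are part of the definition of a natural operator. Neither can be taken for granted in a Neural Network, where pooling is not local and the ReLU is not smooth.

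\paragraph{Non-linearities for vector features}
Norm and gated non-linearities \cite{weiler} use a metric, and so do the invariant differential operators described in \cite{ballerin}. General non-linear layers on homogeneous spaces are studied in \cite{nyholm}. The bracket of a \emph{finite-dimensional} semisimple Lie algebra was proposed as a non-linearity in \cite{lieneurons}.

\paragraph{Universality}
Universal equivariant architectures for signals use features of unbounded angular frequency \cite{yarotsky} or group convolutions \cite{kumagai}. A common strategy is to reduce approximation to separation; see \cite{pacini} for finite groups. All these architectures can multiply features, exactly or approximately, which gives access to the Stone--Weierstrass theorem. A network of brackets has no scalar channel and no visible product.

\paragraph{Lie algebras of vector fields}
Shanks and Pursell \cite{shanks} showed that the Lie algebra of vector fields determines the manifold. Razmyslov \cite{razmyslov} showed that suitable Lie polynomials act on vector fields as multiplications by functions. Lemma~\ref{gate} is a form of his result, and the proof we include follows his method. It supplies the missing product.

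\subsection{Notations}

Let $\M$ be a connected Riemannian manifold of dimension $d\geq2$ and of bounded geometry: its injectivity radius is positive, and its curvature is bounded with all its derivatives. This covers closed manifolds, $\R^d$ and all Riemannian homogeneous spaces. Fix $1\leq p<\infty$.

Let $E=\R$ or $E=T\M$, and set $w=0$ or $w=1$ respectively. For $s\geq0$, $W^{s,p}(\M,E)$ is the Sobolev--Slobodeckij space of fields, in which smooth compactly supported fields are dense. We write $L^0(\M,E)$ for the measurable fields, with local convergence in measure. A continuous map into any $L^q$ is continuous into $L^0$.

Diffeomorphisms act by $\phi_*f=f\circ\phi^{-1}$ on scalar fields and by $\phi_*X=(d\phi\,X)\circ\phi^{-1}$ on vector fields. Let $\Diff$ be the group of diffeomorphisms joined to the identity by a compactly supported isotopy. An operator
\[M:W^{s,p}(\M,E)^k\to L^0(\M,E)\]
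is \emph{equivariant} if $M\phi_*=\phi_*M$ for all $\phi\in\Diff$. It is \emph{local} if, for each open set $U$, $X=X'$ a.e.\ on $U$ implies $MX=MX'$ a.e.\ on $U$.

Let $\Sm(E)=\bigcap_mW^{m,p}(\M,E)$. By Sobolev embedding, its elements are smooth and tend to $0$ at infinity with all their derivatives, and products and brackets are continuous on it. Let $P_t=e^{t\Delta}$ be the heat semigroup of the connection Laplacian on vector fields. On $\R^d$ it is the Gaussian blur of each component. We use the following standard facts (see \cite{kordyukov} for bounded geometry).
\begin{itemize}
\item $P_t$ is strongly continuous on $L^p$, commutes with isometries, and maps $L^p$ continuously to $\Sm(T\M)$ for $t>0$.
\item Its kernel $p_t(x,z)$ is smooth, and $p_t(x,x)$ is invertible for small $t$.
\item For $Z\in\Sm(T\M)$, $P_tZ\to Z$ and $(P_tZ-Z)/t\to\Delta Z$ locally in $C^\infty$ as $t\to0$.
\end{itemize}

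We use the Stone--Weierstrass theorem in the following form. Let $S$ be a locally compact Hausdorff space and $\mathcal A\subset C_0(S)$ a subalgebra with no common zero. Then $\varphi\in C_0(S)$ is a uniform limit of elements of $\mathcal A$ if it takes equal values at any two points that $\mathcal A$ does not separate.

\section{Main theorems}

\subsection{Theorem statements}\label{statements}

\begin{theorem}[Locality]\label{thm-local}
If $s<w+d/p$, every continuous equivariant operator $M:W^{s,p}(\M,E)^k\to L^0(\M,E)$ is local. Moreover:
\begin{enumerate}
\item if $E=\R$, then $Mf=\rho(f_1,\dots,f_k)$ for a continuous function $\rho:\R^k\to\R$;
\item if $E=T\M$ and $k=1$, then $MX=\lambda X$ for some $\lambda\in\R$.
\end{enumerate}
If $s>w+d/p$, there are continuous equivariant operators that are not local, already for $k=1$.
\end{theorem}

\begin{theorem}[Uniqueness of the bracket]\label{thm-unique}
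If $k\leq d$, an operator $M:W^{1,p}(\M,T\M)^k\to L^0(\M,T\M)$ is continuous and equivariant if and only if there are real constants $a_i,b_{ij}$ such that
\begin{equation}\label{form}
M(X_1,\dots,X_k)=\sum_ia_iX_i+\sum_{i<j}b_{ij}[X_i,X_j].
\end{equation}
If $k>d$, there are continuous equivariant operators that are not of this form.
\end{theorem}

\begin{definition}[Bracket networks]
Let $\Lin$ be any set of bounded linear operators on $\LpV$ that contains the identity. Its \emph{symmetry group} $G$ consists of the isometries of $\M$ that commute with every $L\in\Lin$. The space $\Net$ of \emph{networks} is the smallest vector space of maps $\LpV^k\to\Sm(T\M)$ that contains the maps $f\mapsto P_tf_i$ and is stable under
\[V\mapsto P_tLV\quad(t>0,\ L\in\Lin),\qquad (V,W)\mapsto[V,W].\]
An input $f$ is \emph{cyclic} if $\{Vf:V\in\Net\}$ is dense in $\LpV$.
\end{definition}

Every network is continuous and commutes with $G$. On generic inputs there is no other constraint.

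\begin{theorem}[Universality of the bracket]\label{thm-universal}
Let $k\geq1$, and let $\Lin$, $G$ and $\Net$ be as above.
\begin{enumerate}
\item The cyclic inputs form a dense $G_\delta$ subset of $\LpV^k$. It has probability one for every Gaussian measure with full support.
\item Let $K$ be a compact set of cyclic inputs. Let $T:K\to\LpV$ be continuous, with $T(\gamma_*f)=\gamma_*Tf$ whenever $\gamma\in G$ and $f,\gamma_*f\in K$. Then for every $\epsilon>0$ there is $V\in\Net$ such that
\[\sup_{f\in K}\Vert Vf-Tf\Vert_p<\epsilon.\]
\end{enumerate}
\end{theorem}

\begin{remark}
For $\Lin=\{\mathrm{Id}\}$, $G$ is the full isometry group. On $\R^3$, adding $\mathrm{curl}\,P_1$ to $\Lin$ gives $G=SE(3)$. One may also start from any group of isometries and let $\Lin$ consist of all bounded linear operators commuting with it. This includes every compact Lie group acting on a closed manifold, since it preserves a metric. The group $G$ can then be larger than the initial group. This is a limitation of the linear layers, and no non-linearity that commutes with all diffeomorphisms can remove it.
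\end{remark}

\begin{remark}
If $f$ has trivial stabilizer in $G$, the conclusion of part 2 for $K=\{f\}$ says that $f$ is cyclic. Among inputs without symmetry, the hypothesis is therefore necessary as well as sufficient.
\end{remark}

\begin{remark}\label{swirl}
No choice of equivariant non-linearities is universal on all inputs. On $\R^2$, call $h(r)\partial_\theta$ a swirl. Swirls are the fields fixed by all twists $(r,\theta)\mapsto(r,\theta+\tau(r))$ with $\tau\in C_c^\infty(0,\infty)$, so every equivariant operator maps tuples of swirls to swirls. They are also the fields fixed by the rotations and negated by the reflections of $O(2)$, so Euclidean-equivariant linear layers preserve them too. But the Euclidean-equivariant operator $X\mapsto(P_1X\cdot\nabla)P_1X$ maps a non-zero swirl to a non-zero radial field.
\end{remark}

\subsection{Proof Sketch}\label{sketch}

\paragraph{Locality}
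Shrinking a field by a factor $r$ multiplies its $W^{s,p}$ norm by at most $Cr^{w+d/p-s}$. So a modification inside a ball becomes negligible when the ball is collapsed. Since $M$ need not be uniformly continuous, we also need the stretched field around the ball to converge.

\begin{lemma}[Key lemma]\label{collapse}
Let $s<w+d/p$. In a chart of $\M$ with image $\R^d$, there are $\phi_n\in\Diff$, supported in $\{|x|\leq2\}$, with the following property. For every smooth compactly supported field $X$, the sequence $(\phi_n)_*X$ converges in $W^{s,p}$. The limit is $0$ if $X$ is supported in $\{|x|\leq1\}$.
\end{lemma}

A local operator acts, in a chart, on smooth fields defined on any open subset of $\R^d$. If it is equivariant, this action commutes with all orientation-preserving diffeomorphisms between open sets, because their germs extend to elements of $\Diff$ \cite{palais}. If it is continuous, it turns local $C^\infty$ convergence into local convergence in measure. We use these facts freely.

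\paragraph{Uniqueness}
For a $k$-tuple $X$ of vector fields on $\R^d$, write $[X]=([X_i,X_j])_{i<j}$. Let $\Omega$ be the set of pairs $(v,\beta)$, where $v=(v_i)$ is a linearly independent $k$-tuple in $\R^d$ and $\beta=(\beta_{ij})_{i<j}$ is any family of vectors. In the next two lemmata, $k\leq d$ and $M$ is continuous and equivariant on $W^{1,p}(\M,T\M)^k$. It is local by Theorem~\ref{thm-local}.

\begin{lemma}[Dependence on values and brackets]\label{symbol}
There is a continuous $GL^+(d)$-equivariant map $\Phi:\Omega\to\R^d$ such that, for smooth $X$, $MX=\Phi(X,[X])$ a.e.\ on the set where the $X_i$ are linearly independent.
\end{lemma}

Equivariance alone can leave infinitely many degrees of freedom in $\Phi$. They disappear when we flatten the fields in one direction.

\begin{lemma}[Projections]\label{projection}
Let $\pi:\R^d\to\R^{d-1}$ be linear and onto. If $(v,\beta),(v',\beta')\in\Omega$ satisfy $\pi v=\pi v'$ and $\pi\beta=\pi\beta'$, then $\pi\Phi(v,\beta)=\pi\Phi(v',\beta')$.
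\end{lemma}

With one more input, most configurations cannot be flattened in this way.

\begin{lemma}[More inputs than dimensions]\label{exotic}
There is a continuous, non-polynomial, vector-valued function of the $1$-jets of $d+1$ vector fields that commutes with all changes of coordinates.
\end{lemma}

\paragraph{Universality}
We first recover products from brackets.

\begin{lemma}[Multiplication by brackets, after \cite{razmyslov}]\label{gate}
There is a multilinear Lie polynomial $\Lambda$, depending only on $d$, such that for all smooth vector fields
\[\Lambda(X_1,\dots,X_n,Y)=c(X_1,\dots,X_n)\,Y,\]
where $c$ is a scalar function of the $2$-jets of the $X_i$. At each point, the $1$-jets of the functions $c(X_1,\dots,X_n)$ span all $1$-jets of functions.
\end{lemma}

Call \emph{gate} a continuous map $a:f\mapsto a_f$ from $\LpV^k$ to $\Sm(\R)$ such that $aV\in\Net$ for all $V\in\Net$. Gates form an algebra. By Lemma~\ref{gate}, it contains $c(V_1,\dots,V_n)$ for all networks $V_i$. It also contains the derivative $Va$ of a gate along a network, because
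\[(Va)W=[V,aW]-a[V,W].\]

\begin{lemma}[Cyclic inputs]\label{cyclic}
An input $f$ is cyclic if and only if, for all $x\neq y$, the pair of $3$-jets of $Vf$ at $x$ and $y$ takes every value as $V$ ranges over $\Net$. In that case, the functions $a_f$ separate the points of $\M$ and realize every $1$-jet at every point.
\end{lemma}

The main step is to show that gates determine an input and a point, up to symmetry. Heat diffusion propagates a coincidence at one point to all of $\M$.

\begin{proposition}[Separation]\label{separation}
Let $f,f'$ be cyclic, and suppose that $a_f(x_0)=a_{f'}(y_0)$ for every gate $a$. Then there is $\gamma\in G$ with $\gamma(x_0)=y_0$ and $\gamma_*f=f'$.
\end{proposition}

\subsection{Proofs conclusions}\label{conclusions}

\begin{proof}[Proof of Theorem~\ref{thm-local}]
Let $s<w+d/p$. Suppose first that $X,X'$ are smooth, compactly supported, and differ only in the unit ball of a chart. By Lemma~\ref{collapse}, $(\phi_n)_*X$ and $(\phi_n)_*X'$ have the same limit $X_\infty$. Outside the ball of radius $2$ we have $M(\phi_n)_*X=(\phi_n)_*MX=MX$. So $MX=MX_\infty=MX'$ there.

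Now let $X=X'$ a.e.\ on an open set $U$, and let $U'$ be open and relatively compact in $U$. Take smooth compactly supported $X^j\to X$ and $Y^j\to X'-X$, and take $\chi\in C_c^\infty(U)$ equal to $1$ near $\overline{U'}$. A partition of unity splits $(1-\chi)Y^j$ into finitely many pieces, each supported in the unit ball of a chart disjoint from $U'$. Adding them one at a time gives $MX^j=M(X^j+(1-\chi)Y^j)$ on $U'$. In the limit, $MX=MX'$ on $U'$. Thus $M$ is local.

It suffices to prove the two formulas for smooth fields in a chart. They extend by density, and the coefficients agree between charts because $\M$ is connected.

Let $E=\R$. The image of a constant $u\in\R^k$ is translation invariant, so it is a constant $\rho(u)$, and $\rho$ is continuous. For smooth $f$ and any $x$,
\[(Mf)(x+\epsilon\,\cdot)=M[f(x+\epsilon\,\cdot)]\to\rho(f(x))\]
locally in measure as $\epsilon\to0$. A measurable function equals its approximate limit almost everywhere, so $Mf=\rho(f)$.

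Let $E=T\M$ and $k=1$. The field $M\partial_1$ is invariant under translations and under $\mathrm{diag}(1,2,\dots,2)$, so it equals $\lambda\partial_1$. By the flowbox theorem, $MX=\lambda X$ where $X\neq0$. For almost every $\epsilon$, the field $X+\epsilon\partial_1$ is non-zero almost everywhere. Letting $\epsilon\to0$ gives $MX=\lambda X$.

Finally, let $s>w+d/p$. Then $W^{s,p}$ embeds in the $C^w$ fields that tend to $0$ at infinity with their derivatives up to order $w$. For scalar fields, take $Mf=\Vert f\Vert_\infty f$. For vector fields, take $MX=\lambda(X)X$ with
\[\lambda(X)=\sum_{x:\,X(x)=0}\big(|\det\nabla X(x)|-1\big)_+.\]
The zeros with $|\det\nabla X|\geq1$ form a compact discrete set, so the sum is finite. A $C^1$-close field has exactly one zero near each of them, and no other zero with $|\det\nabla X|>1$. Hence $\lambda$ is continuous. It is invariant under diffeomorphisms, and it can be changed by modifying $X$ in any ball. So $M$ is not local.
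\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-unique}]
A continuous function of the $1$-jet defines a continuous map $W^{1,p}\to L^0$. So the operators \eqref{form} are continuous and equivariant, and Lemma~\ref{exotic} settles the case $k>d$.

Let $k\leq d$, let $M$ be continuous and equivariant, and fix $v$. Complete a non-zero covector $\xi$ to a basis of covectors, and change the other coordinates of $\beta$ one at a time. By Lemma~\ref{projection}, $\xi\Phi(v,\beta)$ does not change. Hence
\[\xi\Phi(v,\beta)-\xi\Phi(v,0)=\varphi_\xi(\xi\beta)\]
for a continuous function $\varphi_\xi$ on $\R^{k(k-1)/2}$ with $\varphi_\xi(0)=0$. If $\xi,\eta$ are independent, $\xi\beta$ and $\eta\beta$ can be chosen freely, so
\[\varphi_{\xi+\eta}(\alpha+\alpha')=\varphi_\xi(\alpha)+\varphi_\eta(\alpha')\quad\text{for all }\alpha,\alpha'.\]
Setting $\alpha=0$ or $\alpha'=0$ shows that the three functions coincide, and they are then additive. As $d\geq2$, all the $\varphi_\xi$ equal one linear form $\alpha\mapsto\sum b_{ij}\alpha_{ij}$. Also, $\Phi(v,0)$ is fixed by the stabilizer of $v$ in $GL^+(d)$, so it lies in the span of $v$. Thus
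\[\Phi(v,\beta)=\sum_ia_iv_i+\sum_{i<j}b_{ij}\beta_{ij},\]
where $(a,b)$ depends only on the $GL^+(d)$-orbit of $v$.

If $k<d$ there is one orbit. If $k=d$ there are two, with coefficients $(a,b)$ and $(a',b')$. A reflection along $\ker\pi$ exchanges the orbits and preserves $\pi v$. By Lemma~\ref{projection}, $\sum(a_i-a'_i)v_i+\sum(b_{ij}-b'_{ij})\beta_{ij}$ lies in $\ker\pi$ for all $\pi$ and $\beta$. Hence $(a,b)=(a',b')$.

This proves \eqref{form} in a chart for smooth tuples that are independent almost everywhere. For any smooth $X$ and any $x$, the vectors $X_i(x)+\epsilon\partial_i$ are dependent for at most $k$ values of $\epsilon$. By Fubini, they are independent almost everywhere for almost every $\epsilon$. We conclude by continuity, density and connectedness.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-universal}]
\textbf{Part 1.} Being cyclic means that countably many open conditions hold, namely $\inf_V\Vert Vf-Z_j\Vert_p<1/l$ for a dense sequence $Z_j$ and all $l\geq 1$. So the cyclic inputs form a $G_\delta$ set.

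Let $\Theta$ be the manifold of triples $\theta=(x,y,\xi)$, where $x\neq y$ and $\xi$ is a non-zero linear form on pairs of $3$-jets at $x$ and $y$. Let $m=\dim\Theta$. View $\theta$ as a distribution supported on $\{x,y\}$. By Lemma~\ref{cyclic}, if $f$ is not cyclic, some $\theta$ satisfies $\theta(P_tf_1)=0$ for all $t>0$.

The functionals $\theta\circ P_t$ span an infinite-dimensional space. Otherwise this space would contain their distributional limit $\theta$, which is not bounded on $L^p$. Given $\theta_0$, we can thus find $t_0,\dots,t_m$ and an $(m+1)$-dimensional space $F$ of inputs on which the forms $f\mapsto\theta(P_{t_j}f_1)$ are independent, for all $\theta$ in a compact neighborhood $\Theta_0$ of $\theta_0$. The set
\[B=\{f:\ \exists\theta\in\Theta_0,\ \theta(P_{t_j}f_1)=0\text{ for }j=0,\dots,m\}\]
is closed. Its intersection with any translate of $F$ is the image of $\Theta_0$ under a smooth map, so it is Lebesgue null in that translate. Hence $B$ is nowhere dense. Countably many such sets cover the non-cyclic inputs, and Baire's theorem gives density.

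Given a Gaussian measure with full support, choose each $F$ inside its Cameron--Martin space, which is dense. Then each $B$ has measure zero, by Fubini and quasi-invariance under translations by $F$.

\textbf{Part 2.} Since $T(K)$ is compact, $P_tT\to T$ uniformly on $K$. Fix $t$ small and let $H(f,x)=P_tTf(x)$. This field is continuous on $K\times\M$ and tends to $0$ at infinity. So $H_\delta=(1-\delta/|H|)_+H$ has compact support. Moreover,
\[\Vert H_\delta(f,\cdot)-H(f,\cdot)\Vert_p=\Vert\min(\delta,|H(f,\cdot)|)\Vert_p\to0\quad\text{as }\delta\to0,\]
uniformly on $K$ by Dini's theorem. It remains to approximate $H_\delta$.

By Lemma~\ref{cyclic} and compactness, there are networks $V_1,\dots,V_r$ such that the $V_jf(x)$ span $T_x\M$ at every $(f,x)$ in the support of $H_\delta$. There, the endomorphism $\Gamma=\sum_j\langle V_j,\cdot\rangle V_j$ is invertible. Set $\varphi_j=\langle V_j,\Gamma^{-1}H_\delta\rangle$ where $H_\delta\neq0$, and $\varphi_j=0$ elsewhere. Then $\varphi_j\in C_c(K\times\M)$ and $H_\delta=\sum_j\varphi_jV_j$.

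The gates restrict to a subalgebra of $C_0(K\times\M)$ with no common zero. If it does not separate $(f,x)$ from $(f',y)$, Proposition~\ref{separation} gives an isometry $\gamma\in G$ that carries one pair to the other. It intertwines the $V_j$ and $H_\delta$, so $\varphi_j(f,x)=\varphi_j(f',y)$. By Stone--Weierstrass, there are gates $a^j$ as close as we like to $\varphi_j$. Then $V=\sum_ja^jV_j$ is a network, and
\[\Vert Vf-H_\delta(f,\cdot)\Vert_p\leq\sum_j\Vert a^j-\varphi_j\Vert_\infty\,\sup_{f'\in K}\Vert V_jf'\Vert_p.\qedhere\]
\end{proof}

\section{Remarks and conclusion}

The Lie bracket plays for vector fields the part that point-wise activations play for scalar fields. Equivariance singles it out, and it combines with linear layers to approximate, generically, all operators with their symmetries. This answers the building-block question of \cite{source} for the symmetry groups of linear layers and for generic inputs. Remark~\ref{swirl} shows that some restriction on the inputs is unavoidable. Several questions remain open.

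\paragraph{Critical and higher regularity}
Theorem~\ref{thm-local} does not treat $s=w+d/p$. Above the threshold, we do not know whether every continuous equivariant operator on one vector field has the form $\lambda(X)X$. On a closed manifold, $MX$ is invariant under the flow of a smooth field $X$, so this is a question about centralizers of generic flows.

\paragraph{Incompressible fields}
On $\R^d$, diffusion and brackets preserve divergence-free fields. This is convenient for fluid dynamics, but it means that such inputs are not cyclic for $\Lin=\{\mathrm{Id}\}$. Universality within the incompressible class needs another argument, since multiplication by a function leaves the class.

\paragraph{Size of the networks}
The polynomial of Lemma~\ref{gate} has large degree, and our proof gives no bound on depth or width. It does not say whether bracket networks are efficient in practice.

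\begin{thebibliography}{99}
\bibitem{alberti} G. Alberti. A Lusin type theorem for gradients. \emph{J. Funct. Anal.} 100, 1991.
\bibitem{ballerin} F. Ballerin and E. Grong. Equivariant nonlinear partial differential operators on constant curvature spaces. arXiv:2605.16847, 2026.
\bibitem{bronstein} M. Bronstein, J. Bruna, T. Cohen and P. Veli\v{c}kovi\'c. Geometric deep learning: grids, groups, graphs, geodesics, and gauges. arXiv:2104.13478, 2021.
\bibitem{cap} A. \v{C}ap and J. Slov\'ak. On multilinear operators commuting with Lie derivatives. \emph{Ann. Global Anal. Geom.} 13, 1995.
\bibitem{formanek} E. Formanek. Central polynomials for matrix rings. \emph{J. Algebra} 23, 1972.
\bibitem{kms} I. Kol\'a\v{r}, P. Michor and J. Slov\'ak. \emph{Natural Operations in Differential Geometry}. Springer, 1993.
\bibitem{kordyukov} Yu. Kordyukov. $L^p$-theory of elliptic differential operators on manifolds of bounded geometry. \emph{Acta Appl. Math.} 23, 1991.
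\bibitem{krupka} D. Krupka and V. Mikol\'a\v{s}ov\'a. On the uniqueness of some differential invariants: $d$, $[\,,]$, $\nabla$. \emph{Czechoslovak Math. J.} 34, 1984.
\bibitem{kumagai} W. Kumagai and A. Sannai. Universal approximation theorem for equivariant maps by group CNNs. arXiv:2012.13882, 2020.
\bibitem{lieneurons} T.-Y. Lin, M. Zhu and M. Ghaffari. Lie Neurons: adjoint-equivariant neural networks for semisimple Lie algebras. \emph{ICML}, 2024.
\bibitem{markl} M. Markl. Natural differential operators and graph complexes. \emph{Differential Geom. Appl.} 27, 2009.
\bibitem{nyholm} E. Nyholm, O. Carlsson, M. Weiler and D. Persson. Equivariant non-linear maps for neural networks on homogeneous spaces. arXiv:2504.20974, 2025.
\bibitem{pacini} M. Pacini, M. Petrache, B. Lepri, S. Trivedi and R. Walters. On universality of deep equivariant networks. arXiv:2510.15814, 2025.
\bibitem{palais} R. Palais. Extending diffeomorphisms. \emph{Proc. Amer. Math. Soc.} 11, 1960.
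\bibitem{razmyslov} Yu. Razmyslov. \emph{Identities of Algebras and Their Representations}. Transl. Math. Monogr. 138, AMS, 1994.
\bibitem{source} G. Sergeant-Perthuis, J. Maier, J. Bruna and E. Oyallon. On non-linear operators for geometric deep learning. \emph{NeurIPS}, 2022. arXiv:2207.03485.
\bibitem{shanks} M. Shanks and L. Pursell. The Lie algebra of a smooth manifold. \emph{Proc. Amer. Math. Soc.} 5, 1954.
\bibitem{strien} S. van Strien. Unicity of the Lie product. \emph{Compositio Math.} 40, 1980.
\bibitem{weiler} M. Weiler, P. Forr\'e, E. Verlinde and M. Welling. Coordinate independent convolutional networks. arXiv:2106.06020, 2021.
\bibitem{yarotsky} D. Yarotsky. Universal approximations of invariant maps by neural networks. \emph{Constr. Approx.} 55, 2022.
\end{thebibliography}

\appendix
\section{Technical Lemmata}

\subsection{Collapsing a ball (common to the scalar and vector case)}

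\begin{proof}[Proof of Lemma~\ref{collapse}]
Let $\zeta$ be smooth, with $\zeta=0$ on $[0,1]$, $\zeta>0$ on $(1,\infty)$ and $\zeta=1$ on $[2,\infty)$. Let $\theta_t$ be the flow of $Z(x)=\zeta(|x|)x$, and set $\phi_t=e^{-t}\theta_t$ for $t\geq0$. Then $\phi_t(x)=x$ for $|x|\geq2$ and $\phi_t(x)=e^{-t}x$ for $|x|\leq1$. Write $B$ for the closed ball of radius $2$, set $W_t=(\theta_t)_*X$, and fix an integer $m>s$.

\textbf{Step 1:} for every $\delta>0$, $\Vert W_t\Vert_{C^m(B)}\leq C_\delta e^{\delta t}$.

We have $\partial_tW+(Z\cdot\nabla)W=w\,(DZ)W$. Differentiate this equation up to $m$ times. Along a trajectory $x(t)$ of $Z$, the $m$-jet $J(t)$ of $W_t$ at $x(t)$ then satisfies
\[|J'(t)|\leq z(x(t))\,|J(t)|,\qquad z=C_m\max_{1\leq j\leq m+1}|D^jZ|.\]
The function $z$ is continuous and vanishes on the closed unit ball. So $z\leq\delta$ on some ball of radius $1+\eta$. The radius does not decrease along trajectories, so a trajectory that ends in $B$ has stayed in $B$. It spends a uniformly bounded time in the shell $1+\eta\leq|x|\leq2$, where $\zeta$ is bounded below. Gronwall's lemma gives the claim.

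\textbf{Step 2:} convergence.

For $D$ supported in $B$ and $\lambda\geq1$, scaling gives
\[\Vert D(\lambda\,\cdot)\Vert_{W^{s,p}}\leq C\lambda^{s-d/p}\Vert D\Vert_{C^m}.\]
Now $(\phi_n)_*X=e^{-wn}W_n(e^n\,\cdot)$, and therefore
\[(\phi_{n+1})_*X-(\phi_n)_*X=e^{-wn}D_n(e^n\,\cdot),\qquad D_n=(\phi_1)_*W_n-W_n.\]
The field $D_n$ is supported in $B$, and $\Vert D_n\Vert_{C^m}\leq Ce^{\delta n}$ by Step 1. The increments thus have $W^{s,p}$ norm at most $Ce^{-n(w+d/p-s-\delta)}$, which is summable for small $\delta$. If $X$ is supported in the unit ball, then $(\phi_n)_*X=e^{-wn}X(e^n\,\cdot)\to0$.
\end{proof}

\subsection{Operators on fields with one derivative}

Write the $1$-jet of a tuple $X$ at $x$ as $(v,A)$, with $v_i=X_i(x)$ and $A_i=DX_i(x)$. Its brackets are $\beta_{ij}=A_jv_i-A_iv_j$.

\begin{lemma}\label{linalg}
(i) Let $v_1,\dots,v_k\in\R^l$ have rank at least $k-1$. Then every family $(\beta_{ij})_{i<j}$ in $\R^m$ equals $(A_jv_i-A_iv_j)$ for some linear maps $A_i:\R^l\to\R^m$.

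(ii) Two $1$-jets at $0$ with the same $(v,\beta)\in\Omega$ are related by a local diffeomorphism that fixes $0$ and has differential $\mathrm{Id}$ there.
\end{lemma}
\begin{proof}
(i) After a change of basis of $\R^k$, we may assume that $v_1,\dots,v_{k-1}$ are independent and that $v_k$ is either independent of them or zero. For $i<j$, prescribe $A_jv_i=\beta_{ij}$ and $A_iv_j=0$.

(ii) The differences $B_i=A_i'-A_i$ satisfy $B_jv_i=B_iv_j$. So there is a symmetric bilinear map $Q$ with $Q(v_i,\cdot)=B_i$. The map $x\mapsto x+\frac12Q(x,x)$ sends $(v_i,A_i)$ to $(v_i,A_i+Q(v_i,\cdot))$.
\end{proof}

A given jet may occur only on a null set, where $MX$ is not defined. The next proof spreads it over a set of positive measure, by an iteration in the spirit of Alberti's theorem \cite{alberti}.

\begin{proof}[Proof of Lemma~\ref{symbol}]
\textbf{Step 1:} reduction to a statement on sequences.

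Let $\mathcal G$ be the set of triples $(v,\beta,y)\in\Omega\times\R^d$ for which there are a smooth $X$ and a point $x$ such that $X(x)=v$, $[X](x)=\beta$, and $MX$ has approximate limit $y$ at $x$. This set is invariant under $GL^+(d)$. By Lemma~\ref{linalg}(ii), a triple of $\mathcal G$ can be realized at any point, by a germ with any prescribed $1$-jet whose values and brackets are $(v,\beta)$.

For smooth $X$, the triple $(X(x),[X](x),MX(x))$ lies in $\mathcal G$ at almost every $x$ where the $X_i$ are independent. By Lemma~\ref{linalg}(i), the projection of $\mathcal G$ to $\Omega$ is therefore dense. It suffices to prove:
\begin{center}
if $(v^n,\beta^n,y^n)\in\mathcal G$ and $(v^n,\beta^n)\to(v^0,\beta^0)\in\Omega$, then $y^n$ converges.
\end{center}
Indeed, interlacing two sequences shows that the limit depends only on $(v^0,\beta^0)$. It then defines a continuous equivariant map $\Phi$ whose graph contains $\mathcal G$.

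Choose $r>0$ and a smooth map $h$ from $\{|v-v^0|\leq r\}$ to $GL^+(d)$ with $h(v)v^0=v$, $h(v^0)=\mathrm{Id}$ and $\Vert h\Vert<2$. Acting by $h(v^n)^{-1}$, we may assume that $v^n=v^0$. Suppose that $y^n$ does not converge. We pass to a subsequence that still does not converge and satisfies $|\beta^n-\beta^0|\leq8^{-n}$.

\textbf{Step 2:} the iteration.

We construct smooth compactly supported tuples $X^n$ and open sets $U_0\supset U_1\supset\cdots$ such that
\begin{enumerate}
\item[(a)] $\big|[X^n]-h(X^n)\beta^0\big|<2\cdot8^{-n}$ on $U_n$,
\end{enumerate}
and, for $n\geq1$,
\begin{enumerate}
\item[(b)] $X^n-X^{n-1}$ is supported in $U_0$, with $C^1$ norm at most $C2^{-n}$ and $C^0$ norm at most $r2^{-n-1}$;
\item[(c)] $|U_{n-1}\setminus U_n|\leq4^{-n}|U_0|$;
\item[(d)] $|MX^n-h(X^n)y^n|\leq1/n$ on $U_n$, outside a set of measure at most $4^{-n}|U_0|$.
\end{enumerate}
Take $X^0$ with values and brackets $(v^0,\beta^0)$ at the origin. Let $U_0$ be a ball so small that (a) holds and $|X^0-v^0|<r/2$ on it. By (b), $h(X^n)$ will always be defined on $U_0$.

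Given $X^{n-1}$, let $x\in U_{n-1}$ and $v=X^{n-1}(x)$. By (a) and Lemma~\ref{linalg}(i), there is a $1$-jet $(v,A)$ with brackets $h(v)\beta^n$ and $|A-DX^{n-1}(x)|\leq C8^{-n}$. The constant is uniform, since $v$ stays in a compact set of independent tuples. By Step 1, there is a smooth germ $Y$ at $x$ with this jet such that $MY$ has approximate limit $h(v)y^n$ at $x$.

Let $B\subset U_{n-1}$ be a ball of radius $\varrho$ around $x$, and let $B'$ be the concentric ball with $|B'|=(1-\frac124^{-n})|B|$. Take $\chi\in C_c^\infty(B)$ with $0\leq\chi\leq1$, $\chi=1$ on $B'$ and $|\nabla\chi|\leq C4^n/\varrho$. On $B$, replace $X^{n-1}$ by
\[X^{n-1}+\chi\,(Y-X^{n-1}).\]
For all small $\varrho$, the correction has $C^1$ norm at most $C4^n8^{-n}$ and satisfies the $C^0$ bound in (b). Inequality (a) holds at $x$, hence on $B'$ for small $\varrho$. By locality, the inequality in (d) holds on $B'$ outside a set of measure at most $4^{-n}|B|$, again for small $\varrho$.

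By Vitali's covering theorem, finitely many disjoint balls of this kind cover $U_{n-1}$ up to a set of measure $\frac124^{-n}|U_0|$. We correct the field in each of them and let $U_n$ be the union of the balls $B'$. This gives (a)--(d).

\textbf{Step 3:} conclusion.

By (b), $X^n$ converges in $C^1$ with a fixed compact support, hence in $W^{1,p}$. So $h(X^n)^{-1}MX^n$ converges in measure on $U_0$. By (c) and (d), there is a set of measure at least $|U_0|/3$ on which the inequality in (d) holds for all $n$. Thus $y^n$ converges, a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{projection}]
By equivariance we may assume that $\pi(x',x_d)=x'$. The tuple $\pi v$ has rank at least $k-1$. Apply Lemma~\ref{linalg}(i) to it, separately for the first $d-1$ components and for the last one. This gives affine tuples
\[X=(\bar X(x'),u(x')),\qquad X'=(\bar X(x'),u'(x')),\]
with the same $\bar X$, whose values and brackets at $0$ are $(v,\beta)$ and $(v',\beta')$.

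Let $D_\epsilon=\mathrm{diag}(1,\dots,1,\epsilon)$. Then $(D_\epsilon)_*X=(\bar X,\epsilon u)$ tends to $(\bar X,0)$ locally in $C^\infty$ as $\epsilon\to0^+$. The field $MX$ is invariant under translations in $x_d$, because $X$ is. Hence
\[\pi M((D_\epsilon)_*X)=(\pi MX)\circ D_\epsilon^{-1}=\pi MX.\]
In the limit, $\pi MX=\pi M(\bar X,0)$, and likewise for $X'$. By Lemma~\ref{symbol}, $\pi\Phi(X,[X])=\pi\Phi(X',[X'])$ almost everywhere near $0$. Both sides are continuous, so they agree at $0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{exotic}]
Index the fields by a basis $e_0,\dots,e_d$ of $\R^{d+1}$. View $v$ as a linear map $\R^{d+1}\to\R^d$, and $\beta$ as an alternating bilinear map on $\R^{d+1}$. Let $H_0=\mathrm{span}(e_1,\dots,e_d)$. When $v|_{H_0}$ is invertible, there are a unique $\nu\in e_0+H_0$ and a unique alternating bilinear map $\sigma$ with values in $H_0$ such that
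\[v(\nu)=0,\qquad\beta=v\circ\sigma.\]
The pair $q=(\nu,\sigma)$ does not depend on coordinates, and every pair occurs by Lemma~\ref{linalg}(i). Call a subspace $H\subset H_0$ \emph{stable} if $\sigma(\nu,H)\subset H$ and $\sigma(H,H)\subset H$.

We choose $q_0$ as follows. The endomorphism $\sigma(\nu,\cdot)$ of $H_0$ has simple eigenvalues, at most one of which is real. So $H_0$ is a direct sum of invariant planes, and of one invariant line if $d$ is odd, and every invariant subspace is a sum of some of these. For each of the planes $\Pi$, we ask that $\sigma(\Pi,\Pi)$ have a non-zero component in every summand.

These conditions are open in $q$. Under them, the only non-zero stable subspaces are $H_0$ and, for odd $d$, the invariant line. Near $q_0$ we can thus choose a continuous vector $e(q)\neq0$ that lies in every non-zero stable subspace. Let $\chi$ be a bump function around $q_0$ with small compact support. Define
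\[F(v,A)=\chi(q)\,v(e(q))\]
when $v|_{H_0}$ is invertible, and $F(v,A)=0$ otherwise. The map $F$ commutes with changes of coordinates. It is not zero but vanishes on an open set, so it is not a polynomial.

It remains to check continuity at a jet $(v,A)$ with $H=H_0\cap\ker v\neq0$. Take jets tending to $(v,A)$ at which $F\neq0$. Along a subsequence, their pairs converge to some $q=(\nu,\sigma)$ in the support of $\chi$, and in the limit $v(\nu)=0$ and $\beta=v\circ\sigma$. The formula $\beta_{ij}=A_jv_i-A_iv_j$ shows that $\beta$ vanishes on $\ker v\times\ker v$. So $\sigma$ maps $\ker v\times\ker v$ into $H$, and $H$ is stable. Hence $v(e(q))=0$, and $F$ tends to $0$.
\end{proof}

\subsection{Multiplication by brackets}

\begin{proof}[Proof of Lemma~\ref{gate}]
Let $N=d^2+2d$. Call a real multilinear non-commutative polynomial $Q$ \emph{saturated} if its $n\geq1$ variables are split into groups of size $N$, and $Q$ is alternating in each group. We work in coordinates, with the Lie polynomial $Q(\ad X_1,\dots,\ad X_n)Y$.

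\textbf{Step 1:} a saturated polynomial does not differentiate $Y$.

Each component of $Q(\ad X)Y$ is a linear combination, with constant coefficients, of products
\[\partial^{\alpha_1}X_1^{i_1}\cdots\partial^{\alpha_n}X_n^{i_n}\,\partial^\alpha Y^j,\qquad|\alpha_1|+\dots+|\alpha_n|+|\alpha|=n.\]
By alternation, a product has a non-zero coefficient only if the pairs $(\alpha_l,i_l)$ within each group are distinct. There are $d$ pairs of order $0$ and $d^2$ pairs of order $1$. So each group carries at least $d^2+2d=N$ derivatives. The groups thus use all $n$ derivatives, which forces $\alpha=0$ and $|\alpha_l|\leq2$. Hence
\[Q(\ad X)Y=E_Q(X)\,Y,\]
where $E_Q(X)$ is a matrix that depends on the $2$-jets of the $X_l$.

\textbf{Step 2:} some $E_Q$ is not zero.

The fields $\partial_i$, $x_j\partial_i$ and $x_j\sum_ix_i\partial_i$ span a copy of $\mathfrak{sl}(d+1,\R)$, which has dimension $N$. It is enough to find a saturated $Q$ that does not vanish in its adjoint representation. By multilinearity, we may use instead $\mathfrak k=\mathfrak{su}(d+1)$, which has the same complexification. In this step, polynomials are evaluated on $\mathfrak k$ through $\ad$.

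Let $\kappa$ be the Killing form, and let $z=(z_1,\dots,z_N)$ be an orthonormal basis for $-\kappa$. The matrices $\ad z_a$ are skew-symmetric and linearly independent. By Burnside's theorem they generate $\mathrm{End}(\mathfrak k)$. For rank-one matrices $m_j=p_jq_j^\top$,
\[\sum_{\sigma\in S_N}\mathrm{sgn}(\sigma)\,m_0(\ad z_{\sigma1})m_1\cdots(\ad z_{\sigma N})m_N=\det\big(q_{j-1}^\top(\ad z_a)p_j\big)_{j,a}\;p_0q_N^\top.\]
This is non-zero for a suitable choice of the $p_j,q_j$, since rank-one forms span the dual of $\mathrm{End}(\mathfrak k)$. Expand the $m_j$ into monomials in the $\ad z_a$. We get a multilinear polynomial $C(x_1,\dots,x_N;y_1,\dots,y_r)$, alternating in $x$, such that $C(z;z_{a_1},\dots,z_{a_r})\neq0$ for some indices.

Let $C^*$ be the reversed polynomial, with its sign chosen so that it evaluates to the transpose of $C$. Then
\begin{equation}\label{positive}
\sum_{a_1,\dots,a_r}C(z;z_{a_1},\dots,z_{a_r})\,C^*(z;z_{a_1},\dots,z_{a_r})\neq0,
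\end{equation}
because the terms are positive semidefinite and not all zero.

If a multilinear polynomial $R$ is alternating in $x_1,\dots,x_N$, so is
\[\sum_{i=1}^NR(x_1,\dots,[u,[u',x_i]],\dots,x_N;\dots).\]
Since $\dim\mathfrak k=N$, its value on $\mathfrak k$ is $\mathrm{tr}(\ad u\,\ad u')R=\kappa(u,u')R$. Repeating this substitution gives a multilinear polynomial, alternating in $x$ and in $x'$, whose value on $\mathfrak k$ is
\[C(x;u_{1,1},\dots,u_{r,1})\;C^*(x';u'_{1,1},\dots,u'_{r,1})\;\prod_{l=1}^r\prod_{i=2}^N\kappa(u_{l,i},u'_{l,i}).\]
Alternate it in each of the groups $(u_{l,i})_{i\leq N}$ and $(u'_{l,i})_{i\leq N}$. The result $Q$ is saturated. Now evaluate every group at $z$. By orthogonality, a term survives only if, for each $l$, the permutations of $u_l$ and $u'_l$ agree on $\{2,\dots,N\}$, and hence are equal. The value of $Q$ is therefore $\pm((N-1)!)^r$ times \eqref{positive}, which is not zero.

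\textbf{Step 3:} some non-zero $E_Q$ is scalar.

Consider the span of the matrices $E_Q(X)(0)$, over all saturated $Q$ and all $X$. It is non-zero, by Step 2 and translation invariance. It is stable under conjugation by $GL(d)$. It is also stable under products, since a product of saturated polynomials in disjoint variables is saturated. So it is either $\R\,\mathrm{Id}$ or the full matrix algebra.

In the first case we are done. In the second, we use the theorem of Formanek and Razmyslov \cite{formanek,razmyslov}: there is a multilinear polynomial $R$ whose values on $d\times d$ matrices are scalar and not all zero. By multilinearity, $R$ is non-zero on some matrices of the form $E_{Q_j}(X^j)(0)$. Then $Q=R(Q_1,Q_2,\dots)$, with the $Q_j$ in disjoint variables, has the required property.

Write $E_Q=c\,\mathrm{Id}$ and $\Lambda(X,Y)=Q(\ad X)Y$. Since $\Lambda$ does not depend on coordinates, neither does $c$.

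\textbf{Step 4:} the $1$-jets of $c$.

Take compactly supported fields on $\R^d$ with $c(X)\neq0$. Then $c(X)$ has compact support, so its differential is non-zero somewhere. By translation invariance, the span of the $1$-jets of the functions $c(X)$ at $0$ projects non-trivially on both summands of $\R\oplus(\R^d)^*$. This span is $GL(d)$-invariant, and the two summands are irreducible and not isomorphic. So it is the whole space.
\end{proof}

\subsection{Cyclic inputs and separation}

\begin{proof}[Proof of Lemma~\ref{cyclic}]
Let $f$ be cyclic and $x\neq y$. The pairs of $3$-jets of the fields $Vf$ form a finite-dimensional, hence closed, space. Since $P_tV\in\Net$ and $P_t:L^p\to C^3$ is continuous, this space contains the jets of $P_tZ$ for every $Z\in L^p$. Letting $t\to0$, it contains the jets of every smooth compactly supported $Z$.

Conversely, assume the condition on jets. The $1$-jet of $c(V_1f,\dots,V_nf)$ at a point depends only on the $3$-jets of the $V_if$ there. By Lemma~\ref{gate}, the functions $a_f$ realize every $1$-jet at $x$. Choosing the $V_if$ with zero jets at $y$, they also separate $x$ from $y$. By Stone--Weierstrass, they are dense in $C_0(\M)$.

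The fields $Vf$ span every tangent space. So any continuous compactly supported field is a finite sum $\sum\varphi_jV_jf$ with $\varphi_j\in C_c(\M)$. Replacing each $\varphi_j$ by a uniformly close $a^j_f$ approximates it in $L^p$ by the output of a network. Hence $f$ is cyclic.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{separation}]
Let $D$ be the set of $x\in\M$ for which some $y$ satisfies $a_f(x)=a_{f'}(y)$ for all gates $a$. By Lemma~\ref{cyclic}, this $y$ is unique, and we call it $\gamma(x)$. We have $x_0\in D$ and $\gamma(x_0)=y_0$.

\textbf{Step 1:} $D$ is closed and $\gamma$ is continuous.

Let $x_n\in D$ tend to $x$, and take a gate with $a_f(x)\neq0$. Since $a_{f'}$ tends to $0$ at infinity, the points $\gamma(x_n)$ stay in a compact set. Any limit point $y$ satisfies the condition that defines $\gamma(x)$.

\textbf{Step 2:} $D$ is open.

Let $x\in D$. Choose $t>0$ and a neighborhood $U$ of $x$ such that $p_t(x,z)$ is invertible for $z\in U$. Suppose that there is $z\in U\setminus D$. Take $V\in\Net$ with $Vf(z)\neq0$. For a non-zero function $\varphi\geq0$ in $C_c(\M\setminus D)$, supported close enough to $z$, we have
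\[u:=P_t(\varphi\,Vf)(x)\neq0.\]
View the pairs $(a_f,a_{f'})$ as an algebra of functions on two disjoint copies of $\M$. It has no common zero. The only points that it fails to separate are a point $x'\in D$ of the first copy and $\gamma(x')$ in the second. The function $(\varphi,0)$ vanishes at both. By Stone--Weierstrass, there are gates $a^m$ with $a^m_f\to\varphi$ and $a^m_{f'}\to0$ uniformly.

The networks $W_m=P_t(a^mV)$ then satisfy $W_mf(x)\to u$ and $W_mf'(\gamma(x))\to0$. Choose a gate $a$ with $da_f(u)\neq0$. For large $m$, the gate $W_ma$ takes different values at $(f,x)$ and $(f',\gamma(x))$. This is a contradiction, so $U\subset D$.

\textbf{Step 3:} $\gamma$ is a diffeomorphism that intertwines all networks.

By connectedness, $D=\M$. Exchanging $f$ and $f'$ shows that $\gamma$ is a homeomorphism. We have $a_{f'}\circ\gamma=a_f$, and gates provide local coordinates on both sides by Lemma~\ref{cyclic}. So $\gamma$ is a diffeomorphism. For $V\in\Net$, applying the same identity to the gate $Va$ gives
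\[da_{f'}\big(d\gamma\,Vf(x)\big)=da_f\big(Vf(x)\big)=da_{f'}\big(Vf'(\gamma(x))\big).\]
The covectors $da_{f'}$ span each cotangent space, so
\begin{equation}\label{intertwine}
\gamma_*(Vf)=Vf'\quad\text{for all }V\in\Net.
\end{equation}

\textbf{Step 4:} $\gamma\in G$ and $\gamma_*f=f'$.

Apply \eqref{intertwine} to $(P_tV-V)/t$ and let $t\to0$. This gives $\gamma_*\Delta Vf=\Delta\gamma_*Vf$. The $2$-jet of $Vf$ at any point is arbitrary, so $\gamma$ commutes with $\Delta$. It then preserves the principal symbol of $\Delta$, and is an isometry. In particular, $\gamma_*$ is bounded on $L^p$.

For $L\in\Lin$, apply \eqref{intertwine} to $P_tLV$ and let $t\to0$. This gives $\gamma_*LVf=L\gamma_*Vf$. Since $f$ is cyclic, $\gamma_*L=L\gamma_*$, and so $\gamma\in G$. Finally, \eqref{intertwine} gives $\gamma_*P_tf_i=P_tf_i'$ for all $t>0$. Letting $t\to0$ yields $\gamma_*f=f'$.
\end{proof}

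\end{document}
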